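# Finding Local Minima in Known Cells of One-hidden-layer ReLU Networks: A Sharp Width Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose we are told the cells (activation patterns) containing the $K$ hidden weight vectors of a differentiable local minimum with nonzero output weights. Least squares then gives its loss, and $2K$ neurons in the same cells attain that loss. We determine how many neurons in these cells a polynomial-time algorithm needs. For weight vectors of fixed dimension $d\ge3$, bias included, a randomized algorithm needs only $(2-2^{1-d})K$ neurons, and every smaller constant is NP-hard to achieve. For scalar inputs $K+4$ neurons suffice, yet deciding whether given cells contain a local minimum is already NP-complete.

## I. Introduction

Training samples cut the weight space of a ReLU network into cells, and the difficulty of training is usually attributed to the number of cells. Inside them the landscape looks harmless. For one hidden layer and the squared loss, Liu [1] showed that all local minima in a fixed choice of cells solve one linear least-squares problem. A solution is called genuine if it can be realized by weights lying in those cells. When the solutions form an affine space, [1] and [2] test genuineness by intersecting half-spaces.

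That test works for one choice of signs of the output weights, and there are $2^K$ choices. The signs can be avoided by using two neurons per cell, one of each sign, as convex training methods do [3], [4]. This suggests a question. *If the cells of a genuine local minimum are known, how many neurons does an efficient algorithm need to realize its loss in those cells?*

We show that the answer lies strictly between $K$ and $2K$. With $d$ denoting the input dimension plus one, our contributions are the following.

- For every fixed $d$, a local minimum of width at most $(2-2^{1-d})K$, with the same cells and the same loss, can be found in expected polynomial time.
- For every $d\ge3$, no smaller constant is possible unless NP = RP. The threshold is thus $7/4$ for planar inputs and $15/8$ for inputs in $\mathbb R^3$, and it tends to $2$ as the dimension grows.
- For $d=2$, width $K+4$ can be achieved. Testing genuineness is nevertheless NP-complete, even with labels $\pm1$.

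Section II sets up the model and states the tools we use. Sections III and IV prove the upper and lower bounds, and Section V treats scalar inputs. Two deferred proofs appear in Section VI. Section VII discusses earlier work.

## II. Network Model and Preliminaries

### A. Cells and Genuine Local Minima

Write $[N]=\{1,\dots,N\}$. The samples $(\mathbf x_i,y_i)$, $i\in[N]$, are rational, and $\mathbf x_i\in\mathbb Q^d$ has last coordinate $1$. We identify vectors in $\mathbb R^d$ with affine functions on the input space $\mathbb R^{d-1}$. The loss is

$$L(z,\mathbf w)=\frac1N\sum_{i=1}^N\Big(\sum_j z_j[\mathbf w_j\cdot\mathbf x_i]_+-y_i\Big)^2. \tag{1}$$

A pattern $(I_{ij})\in\{0,1\}^{N\times K}$ specifies the open cells

$$C_j=\{\mathbf w:(2I_{ij}-1)\,\mathbf w\cdot\mathbf x_i>0\text{ for all }i\},\qquad j\in[K].$$

They are assumed nonempty and may repeat. We write $\bar C_j$ for the closure and $\pm C$ for $C\cup(-C)$.

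For $\mathbf R=(\mathbf R_1,\dots,\mathbf R_K)$ with blocks in $\mathbb R^d$, put $(A\mathbf R)_i=\sum_jI_{ij}\mathbf R_j\cdot\mathbf x_i$. The least-squares solutions and their loss are

$$\mathcal R=\{A^+\mathbf y+(\mathrm{Id}-A^+A)\mathbf c:\mathbf c\in\mathbb R^{Kd}\},\qquad L^*=\tfrac1N\|AA^+\mathbf y-\mathbf y\|^2, \tag{2}$$

where $A^+$ is the Moore–Penrose inverse. By [1], a point with $\mathbf w_j\in C_j$ for all $j$ is a local minimum exactly when $(z_j\mathbf w_j)_j\in\mathcal R$.

A block $\mathbf R_j$ is **genuine** if $\mathbf R_j\in\pm C_j$. The cells contain a **genuine local minimum** if some $\mathbf R\in\mathcal R$ has all its blocks genuine. This is the criterion of [1, Sec. IV-C] with strict inequalities. It says that there is a local minimum with $\mathbf w_j\in C_j$ and $z_j\ne0$ for all $j$.

### B. The Width Needed by a Least-Squares Solution

Consider a network of any width whose hidden weights lie in $\bar C_1\cup\dots\cup\bar C_K$. Assign each neuron to one index $j$ with $\mathbf w\in\bar C_j$, and let $\mathbf R_j$ be the sum of $z\mathbf w$ over the neurons assigned to $j$. The outputs are $A\mathbf R$, so the loss is at least $L^*$. We say that the network **solves the cells** if its loss equals $L^*$.

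Let $\mathrm{cost}_j(\mathbf R_j)$ be $0$ if $\mathbf R_j=0$, be $1$ if $0\ne\mathbf R_j\in\pm\bar C_j$, and be $2$ otherwise. A network that solves the cells has width at least $\sum_j\mathrm{cost}_j(\mathbf R_j)$ for some $\mathbf R\in\mathcal R$.

Conversely, for $\mathbf u_j\in C_j$ and large $\lambda$,

$$\mathbf R_j=(\mathbf R_j+\lambda\mathbf u_j)-\lambda\mathbf u_j \tag{3}$$

writes any block as a difference of two vectors of $C_j$. This is the cone decomposition of [4]. Hence a rational $\mathbf R\in\mathcal R$ with $g$ genuine blocks gives, in polynomial time, a network of width $2K-g$ that solves the cells. Its weights lie in open cells, so it is a differentiable local minimum.

### C. Known Results Used in the Proofs

**Reverse Brascamp–Lieb inequality** [5]. Let unit vectors $\mathbf u_k\in\mathbb R^e$ and numbers $c_k>0$ satisfy $\sum_k c_k\mathbf u_k\mathbf u_k^T=\mathrm{Id}$. If nonnegative integrable functions satisfy $h(\sum_k c_k\theta_k\mathbf u_k)\ge\prod_k f_k(\theta_k)^{c_k}$ for all real $\theta_k$, then $\int h\ge\prod_k(\int f_k)^{c_k}$.

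**Integer points in convex sets** [6]. Let a convex set be described by a first-order formula over the reals, with a fixed number of free and quantified variables and polynomials of bounded degree. One can find an integer point of the set, or decide that it has none, in polynomial time.

**Smooth Label Cover** [7], in the form of [8, Theorem 2.1]. An instance is a regular graph $(V,E)$ with maps $\pi_{ev}:[n]\to[k]$, one for each edge $e$ and endpoint $v$. A labeling $\ell:V\to[n]$ satisfies $e=uv$ if $\pi_{eu}(\ell(u))=\pi_{ev}(\ell(v))$.

For all $\zeta,\gamma>0$ there are constants $n$, $k$ and $D$, with $D$ depending only on $\zeta$, for which the following holds. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges, even when:

- for every $v$ and $i\ne i'$, at most a $\gamma$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$;
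- every fiber of every $\pi_{ev}$ has at most $D$ elements;
- any $\delta|V|$ vertices span at least $\delta^2|E|/2$ edges.

## III. Width $(2-2^{1-d})K$ Is Achievable

We look for a least-squares solution in which a $2^{1-d}$ fraction of the blocks are genuine. The unknown sign of $\mathbf R_j$ disappears from $\mathbf R_j\mathbf R_j^T$, so we can search for a covariance matrix by convex programming and then sample from it. The next lemma controls the sampling. Its bound does not depend on the number of facets of the cone, which for a cell can be as large as $N$.

**Lemma 1.** *Let $C\subseteq\mathbb R^d$ be a closed convex cone and let $\mathbf v_1,\dots,\mathbf v_m\in C$. A centered Gaussian vector with covariance $\sum_k\mathbf v_k\mathbf v_k^T$ lies in $C$ with probability at least $2^{-d}$.*

**Theorem 1.** *Fix $d$. There is a randomized algorithm with expected polynomial running time that, given the samples and the cells, does one of the following. It reports correctly that the cells contain no genuine local minimum, or it returns a differentiable local minimum of width at most $(2-2^{1-d})K$ that solves the cells.*

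### A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** This is a standard use of the reverse Brascamp–Lieb inequality, as in [9]. Discard zero vectors, and assume that some vector remains, since otherwise the claim is trivial. Restrict to the span of the $\mathbf v_k$, of dimension $e\le d$, and change coordinates so that $\sum_k\mathbf v_k\mathbf v_k^T=\mathrm{Id}$. Write $\mathbf v_k=\sqrt{c_k}\,\mathbf u_k$ with $\|\mathbf u_k\|=1$. Taking traces gives $\sum_k c_k=e$.

If $\mathbf x=\sum_k c_k\theta_k\mathbf u_k$ with all $\theta_k\ge0$, then $\mathbf x\in C$. By Cauchy–Schwarz,

$$\|\mathbf x\|^2=\sum_k c_k\theta_k\,\mathbf u_k\cdot\mathbf x\le\Big(\sum_k c_k\theta_k^2\Big)^{1/2}\|\mathbf x\|.$$

So the inequality applies to $h(\mathbf x)=1_C(\mathbf x)\exp(-\|\mathbf x\|^2/2)$ and $f_k(\theta)=1_{\theta\ge0}\exp(-\theta^2/2)$. It gives $\int h\ge2^{-e}(2\pi)^{e/2}$. ∎

To set up the convex program, let $T=[\,A^+\mathbf y,\ \mathrm{Id}-A^+A\,]$, and let $T_j$ be its $j$th block of $d$ rows. For $\xi=(\xi_0,\mathbf c)\in\mathbb R^{Kd+1}$ with $\xi_0\neq0$, (2) gives $T\xi/\xi_0\in\mathcal R$. Let $\mathcal P_j$ be the set of finite sums of matrices $\mathbf v\mathbf v^T$ with $\mathbf v\in\bar C_j$. We seek a symmetric matrix $X$ with

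$$X\succeq\mathrm{Id},\qquad T_jXT_j^T\in\mathcal P_j\quad(j\in[K]). \tag{4}$$

**Lemma 2.** *For fixed $d$, a deterministic polynomial-time algorithm either finds a rational solution of (4) or reports correctly that the cells contain no genuine local minimum.*

The proof is in Section VI.

**Proof of Theorem 1.** If one of the linear forms $\xi\mapsto\mathbf x_i\cdot T_j\xi$ is zero, block $j$ is never genuine, and we report this. Otherwise apply Lemma 2. If it returns $X$, draw $\xi\sim N(0,X)$ and put $\mathbf R=T\xi/\xi_0$.

Almost surely none of the $NK+1$ forms $\xi_0$ and $\mathbf x_i\cdot T_j\xi$ vanishes. By Lemma 1, $T_j\xi$ therefore lies in $C_j$ with probability at least $2^{-d}$. By symmetry it lies in the disjoint cone $-C_j$ with the same probability. Division by $\xi_0$ preserves $\pm C_j$. So the number $Z$ of genuine blocks satisfies $\mathbb EZ\ge\mu:=2^{1-d}K$.

Since $Z$ is an integer, $Z<\mu$ implies $Z\le\mu-2^{1-d}$. Therefore

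$$\mu\le K\,\mathbb P(Z\ge\mu)+\mu-2^{1-d},$$

which gives $\mathbb P(Z\ge\mu)\ge2^{1-d}/K$.

Finite precision suffices. Because $X\succeq\mathrm{Id}$, the vector $\xi$ is within distance $\delta$ of a given hyperplane with probability at most $\delta$. Take $\delta=2^{-d}/(K(NK+1))$. A rational $\delta$-approximation of $\xi$ gives all the forms the same signs as $\xi$, except with probability at most $2^{-d}/K$.

Each trial thus succeeds with probability at least $2^{-d}/K$, and success can be checked exactly. Repeat until $Z\ge\mu$, and split the remaining blocks by (3). ∎

## IV. No Smaller Constant Is Achievable

**Theorem 2.** *Fix $d\ge3$ and $\varepsilon>0$. It is NP-hard to distinguish the following two cases, even with distinct inputs, labels $\pm1$ and $L^*=0$.*

- *The cells contain a genuine local minimum.*
- *Every network that solves the cells has width at least $(2-2^{1-d}-\varepsilon)K$.*

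Whether a network solves the cells can be verified in polynomial time. Improving the constant of Theorem 1 for any $d\ge3$ would therefore imply NP = RP.

Lemma 1 is tight for an orthant. Accordingly, we first prove hardness for a problem about orthants, and then build samples whose cells reproduce that problem. Let $O=\pm[0,\infty)^d$ and $O^\circ=\pm(0,\infty)^d$. For $\mathbf r\in\mathbb R^d$ put $\mathrm{cost}(\mathbf r)=2-1_{\mathbf r\in O}-1_{\mathbf r=0}$.

**Lemma 3.** *Fix $d\ge2$ and $\varepsilon>0$. Let $\mathcal S$ be a solvable rational linear system whose unknowns include vectors $\mathbf r_1,\dots,\mathbf r_m\in\mathbb R^d$. It is NP-hard to distinguish the following two cases.*

- *Some solution has $\mathbf r_j\in O^\circ$ for all $j$.*
- *Every solution has $\frac1m\sum_j\mathrm{cost}(\mathbf r_j)\ge2-2^{1-d}-\varepsilon$.*

The proof is in Section VI.

**Lemma 4.** *Fix $d\ge3$. Given such a system $\mathcal S$ and an integer $M\ge1$, one can construct distinct inputs, labels $\pm1$ and $K=3mM+K_0$ cells in time polynomial in $M$ and the size of $\mathcal S$. The number $K_0$ is polynomial in the size of $\mathcal S$ and independent of $M$. There are $m$ disjoint groups of $3M$ main neurons, and the following hold.*

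*(a) If $A\mathbf R=\mathbf y$, then $\mathcal S$ has a solution such that, for each $j$, every block of group $j$ has cost equal to $\mathrm{cost}(\mathbf r_j)$.*

*(b) Every solution of $\mathcal S$ gives an $\mathbf R$ with $A\mathbf R=\mathbf y$. If all $\mathbf r_j\in O^\circ$, all blocks of $\mathbf R$ can be chosen genuine.*

### A. Proofs of Lemma 4 and Theorem 2

**Proof of Lemma 4.** Write inputs as $(s,t,\mathbf u)\in\mathbb R\times\mathbb R\times\mathbb R^{d-3}$.

*1) Combs.* A comb of half-width $\delta>0$ consists of the $d$ points

$$\mathbf p_k(\delta)=\big((-1)^k\delta,\ k,\ k^2,\dots,k^{d-2}\big),\qquad k\in[d].$$

For $d=3$ only the first two coordinates are present. For an affine function $\Phi=\alpha s+g(t,\mathbf u)$, define $\mathbf r\in\mathbb R^d$ by

$$r_k=(-1)^k\Phi(\mathbf p_k(\delta))=\alpha\delta+(-1)^kg(k,\dots,k^{d-2}). \tag{5}$$

Here $g(k,\dots,k^{d-2})$ is a polynomial in $k$ of degree at most $d-2$, so its $(d-1)$st difference vanishes. Hence

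$$\sum_k\binom{d-1}{k-1}r_k=2^{d-1}\alpha\delta.$$

It follows that $(\alpha\delta,g)\mapsto\mathbf r$ is a linear bijection that does not depend on $\delta$. In particular, a comb is affinely independent. If all $r_k>0$, then $\alpha\delta\ge2^{1-d}\|\mathbf r\|_1$, and so

$$\alpha>0,\qquad|g(t,\mathbf u)|\le\kappa\,\alpha\delta\,\big(1+\|(t,\mathbf u)\|_\infty\big) \tag{6}$$

for an integer $\kappa\ge1$ depending only on $d$.

*2) The grid.* Column $a\ge0$ is the slab $a<s<a+1$, and its cut is the hyperplane $s=a$. Row $b\ge0$ is the slab $|t-b|<\frac12$, and for $b\ge1$ its cut is $t=b-\frac12$. We use finitely many columns and rows, and no sample will lie on a cut.

A neuron at a cut is given the cell containing the function $s-a$ or $t-b+\frac12$, respectively. The cuts $s=1,\dots,3mM$ carry one neuron each, and these are the main neurons. Every other cut carries two neurons.

At a sample in column $a$ and row $b$, the value $(A\mathbf R)_i+1$ equals $F_a+G_b$. Here the affine function $F_a$ is $1$ plus the sum of the blocks at the cuts of columns $0,\dots,a$. Likewise $G_b$ is the sum of the blocks at the cuts of rows $1,\dots,b$, so $G_0=0$. The main block at $s=a$ is $F_a-F_{a-1}$. By (3), any affine functions $F_a,G_b$ with $G_0=0$ arise from an $\mathbf R$ whose non-main blocks are all genuine.

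Samples have label $-1$ unless stated otherwise, so each imposes $F_a+G_b=0$ at its position. Wherever a position is left unspecified, we take $s$ within $\frac14$ of the center of its column and $\|\mathbf u\|_\infty\le1$. Place the following samples in column $0$.

- In row $0$, place $d$ affinely independent samples. They say that $F_0=0$.
- In each row $b\ge1$, place $d-1$ affinely independent samples on $t=b+\frac14$. They say that $G_b=v_b\,(1-4(t-b))$ for a scalar $v_b$. Thus $G_b=v_b$ at height $t=b$.
- At $(\frac12,1,\mathbf 0)$, place a sample with label $+1$. It says that $v_1=2$.

*3) Linear equations.* A new column $a>3mM$, with center $s_0=a+\frac12$, can impose either of two kinds of equation.

- To impose $v_{b'}=\lambda v_b$ with $b\neq b'$, place $d-1$ affinely independent samples in row $0$ on $s=s_0$. They say that $F_a=\theta(s-s_0)$ for some $\theta$. Add the samples $(s_0+\mu,b,\mathbf 0)$ and $(s_0+\lambda\mu,b',\mathbf 0)$, where $\mu=1/(4+4|\lambda|)$. A suitable $\theta$ exists exactly when $v_{b'}=\lambda v_b$.
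- To impose $v_{b-1}+v_{b+1}=2v_b$, place samples at $(s_0,t,\mathbf 0)$ for $t=b-1,b,b+1$. A suitable affine $F_a$ exists exactly when this equation holds.

Two values are added by copying their doubles into the outer two of three new consecutive rows. Constants are multiples of $v_1$. So any rational linear system can be imposed, with one row for each unknown and further rows for partial sums. Treating zero coefficients like all others, the number of rows and columns needed depends only on the numbers of equations and unknowns, and is polynomial in them.

*4) The main neurons.* For $j\in[m]$, $0\le l<M$ and $h\in\{1,2,3\}$, put

$$a=3\big((j-1)M+l\big)+h,\qquad b=1+2d\big(3(j-1)+h-1\big).$$

The neuron at $s=a$ belongs to group $j$. For each such $a$ we add two combs of samples,

$$(a,b,\mathbf 0)+\mathbf p_k(\eta)\quad\text{and}\quad(a+\tfrac12,\,b+d,\,\mathbf 0)+\mathbf p_k(\tfrac14),\qquad k\in[d],$$

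where $\eta<\frac14$ is fixed in step 5. The first, narrow comb straddles the cut. The second, wide comb lies in column $a$.

Let $\Phi_j$ correspond to $\mathbf r_j$ under (5) with $\delta=\eta$. The intended block at $s=a$ is

$$\hat{\mathbf R}_a=\omega_h\,\Phi_j(s-a,\,t-b,\,\mathbf u),\qquad(\omega_1,\omega_2,\omega_3)=(1,-2,1). \tag{7}$$

The intended column functions are $\hat F_a=\hat{\mathbf R}_1+\dots+\hat{\mathbf R}_a$, with $\hat F_0=0$. For fixed $j$ and $l$, the three blocks (7) sum to zero, because their sum is a second difference of an affine function along $(1,2d,\mathbf 0)$. Consequently $\hat F_{a-1}$ and $\hat F_a$, as functions of $(s-a,t,\mathbf u)$, do not depend on $l$.

Each of the rows $2,\dots,6dm+1$ contains $M$ comb samples. They lie at integer height and differ only in $l$. The intended column functions therefore take a common value at them, which is a rational linear form in one $\mathbf r_j$. For each of these rows, add to $\mathcal S$ the equation saying that its variable $v$ is minus this form. Impose the enlarged system by step 3, using new rows for the unknowns of $\mathcal S$. The number $K_0$ of non-main neurons does not depend on $M$.

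Given the enlarged system, each comb sample says that its column function agrees with the intended one at that point. The wide combs force $F_a=\hat F_a$ for $1\le a\le3mM$, and this choice also satisfies the narrow combs. So every solution of $A\mathbf R=\mathbf y$ has the main blocks (7) for some solution of $\mathcal S$. Conversely, every solution of $\mathcal S$ arises in this way, with all non-main blocks genuine.

*5) The main cells are orthants.* Let $H$ be the number of rows plus $d^d$. It does not depend on $\eta$, so we may set $\eta=1/(5\kappa(1+H))$.

A function $\Phi(s-a,t-b,\mathbf u)$ lies in the cell of the main cut $s=a$ exactly when it has the sign of $s-a$ at every sample. On the narrow comb of that cut, this says that all the $r_k$ in (5) are positive. Every other sample has $|s-a|\ge\frac14$. When all $r_k>0$, (6) gives $|g(t-b,\mathbf u)|\le\alpha/5$ at these samples, so they impose no further condition.

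In the coordinates $\mathbf r$, the cell is therefore $(0,\infty)^d$. The block (7) has cost $\mathrm{cost}(\omega_h\mathbf r_j)=\mathrm{cost}(\mathbf r_j)$, and it is genuine exactly when $\mathbf r_j\in O^\circ$. This proves (a) and (b). ∎

**Proof of Theorem 2.** We may assume $\varepsilon<1$. Apply Lemma 4 to an instance of Lemma 3 with $M=\lceil K_0/\varepsilon\rceil$, so that $3mM\ge(1-\varepsilon)K$. Since $\mathcal S$ is solvable, (b) gives $L^*=0$.

In the first case of Lemma 3, (b) gives a genuine local minimum. In the second case, by (a) and Section II-B, every network that solves the cells has width at least

$$3mM\,(2-2^{1-d}-\varepsilon)\ge(2-2^{1-d}-3\varepsilon)K.$$

Replacing $\varepsilon$ by $\varepsilon/3$ finishes the proof. ∎

## V. Scalar Inputs

The grid of Lemma 4 needs two input coordinates. On the line the threshold is different.

**Theorem 3.** *Let $d=2$.*

*(a) A deterministic polynomial-time algorithm either reports correctly that the cells contain no genuine local minimum, or returns a differentiable local minimum of width at most $K+4$ that solves the cells.*

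*(b) Deciding whether the cells contain a genuine local minimum is NP-complete, even with distinct inputs, labels $\pm1$ and $L^*=0$.*

### A. The Form of Least-Squares Solutions

Replace $\mathbf y$ by $AA^+\mathbf y$ and merge equal inputs. This leaves $\mathcal R$ unchanged and makes it the solution set of $A\mathbf R=\mathbf y$. Let the inputs be $t_1<\dots<t_N$. The case $N=1$ is trivial, so assume $N\geq2$.

A neuron that is active on all samples or on none contributes an affine function. Every other neuron belongs to a gap $(t_i,t_{i+1})$ and faces right or left. On the samples it contributes, respectively,

$$\alpha[t-t_i]_++\beta[t-t_{i+1}]_+\qquad\text{or}\qquad\alpha[t_i-t]_++\beta[t_{i+1}-t]_+ .$$

We call $\alpha$ and $\beta$ its coefficients at $t_i$ and $t_{i+1}$. They are linear coordinates for its block, and the block is genuine exactly when $\alpha\beta>0$.

Let $\Delta_i$ be the increase in slope at $t_i$ of the piecewise linear interpolant of the labels. Then $A\mathbf R=\mathbf y$ is equivalent to two conditions:

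- (i) for $1<i<N$, the coefficients at $t_i$ sum to $\Delta_i$;
- (ii) the outputs at $t_1$ and $t_2$ are correct.

### B. An Illustrative Example

For $a>0$ and $0<\theta<\frac13$, take seven samples

$$q_k=\frac1{a\,(1+(3-k)\theta)},\qquad k=0,\dots,6,$$

with labels $+1,-1,-1,+1,-1,-1,+1$. Put one neuron in each of the four gaps from $q_1$ to $q_5$, facing right, left, left and right. Indexing the slope increments by $k$, we have $\Delta_1,\Delta_5>0$ and

$$\Delta_2=2a(1+\theta)/\theta,\qquad\Delta_3=-4a/\theta,\qquad\Delta_4=2a(1-\theta)/\theta.$$

Condition (i) says that, for some real $U,V,W$, the four pairs of coefficients are

$$(\Delta_1,\ \Delta_2U),\quad(\Delta_2(1-U),\ W),\quad(\Delta_3-W,\ \Delta_4(1-V)),\quad(\Delta_4V,\ \Delta_5).$$

Since $\sum_{k=2}^4\Delta_k(q_k-t)=0$, the two left-facing blocks add up to

$$\frac2\theta\Big[-(U+V)+a\big(U+V+\theta(U-V)\big)t\Big]. \tag{8}$$

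If all four blocks are genuine, then

$$U,V\ge0,\qquad\max(U,V)\ge1. \tag{9}$$

Indeed, $U,V<1$ would force $0\le W\le\Delta_3$, whereas $\Delta_3<0$.

Conversely, let $0<\mu<\frac12$. All four blocks are genuine for $(U,V,W)=(\mu,1+\mu,1)$ and for $(U,V,W)=(1+\mu,\mu,\Delta_3-1)$. The midpoint of these two choices violates (9). Four neurons with known cells can thus hide a binary choice.

### C. Proof of Theorem 3

*(a)* Let $\mathcal R'\supseteq\mathcal R$ be the solution set of (i). Different equations in (i) involve disjoint sets of coefficients. Prescribe a sign for each neuron in a gap. Whether the equation at $t_i$ can then be solved depends only on $\Delta_i$ and on the sets of signs used in the two adjacent gaps. Each gap has at most three possible sets. Dynamic programming along the line therefore finds an $\mathbf R'\in\mathcal R'$ with all blocks genuine, or shows that none exists. In the latter case there is no genuine local minimum.

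The direction space of $\mathcal R'$ is spanned by vectors that change either one unconstrained coordinate or two coefficients at the same sample. Each such vector affects at most two blocks. The nonempty set $\mathcal R$ is cut out of $\mathcal R'$ by the two equations (ii). So a combination of at most two of these vectors moves $\mathbf R'$ into $\mathcal R$. At least $K-4$ blocks remain genuine, and (3) gives width at most $K+4$.

*(b)* For membership in NP, guess the signs and solve a linear feasibility problem.

For hardness we reduce from Partition [10]: given positive integers $a_1,\dots,a_n$, decide whether $\sum_g\sigma_ga_g=0$ for some signs $\sigma_g=\pm1$. We may assume that the integers are distinct. Indeed, replacing each $a_g$ by the two numbers $(n^2+n+1)a_g+g$ and $g$ does not change the answer. Put

$$S=\sum_ga_g,\quad\theta=\frac1{8S},\quad\mu=\frac\theta{8nS},\quad P=\frac{2n(1+2\mu)}\theta,\quad Q=\frac{2S(1+2\mu)}\theta.$$

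Take one copy of the example for each $a_g$. The reciprocals of its inputs are within $3/8$ of $a_g$, so the copies occupy disjoint intervals in $(0,2)$. Noting that $P,Q>16$, add the labeled samples

$$\Big(-\frac2{Q-1},-1\Big),\ (0,+1),\ (P-4,+1),\ (P,-1),\ (P+2,-1),\ (P+6,+1).$$

Add a right-facing neuron in each gap whose two ends have label $+1$. Condition (i) forces both its coefficients to be negative. Add a left-facing neuron in $(P,P+2)$. Condition (i) forces its coefficients to be $(\frac12,\frac12)$, so its block is $P+1-t$. All the added blocks are therefore genuine.

Condition (ii) says that the left-facing blocks sum to $1+(Q-1)t$. By (8), this means

$$\sum_g(U_g+V_g)=n(1+2\mu),\qquad\theta\sum_ga_g(U_g-V_g)=\sum_ga_g(1+2\mu-U_g-V_g). \tag{10}$$

The choice $U_g=V_g=\frac12+\mu$ solves (10), so $L^*=0$.

If $\sum_g\sigma_ga_g=0$, take in copy $g$ the genuine choice with $U_g-V_g=\sigma_g$. This solves (10) and gives a genuine local minimum.

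Conversely, suppose there is a genuine local minimum. By (9) and the first equation of (10), $1\le U_g+V_g\le1+2n\mu$ for every $g$. By (9) again, $U_g-V_g$ is within $2n\mu$ of some $\sigma_g=\pm1$. The second equation of (10) now gives

$$\Big|\sum_g\sigma_ga_g\Big|\le2n\mu S\Big(1+\frac1\theta\Big)=\frac{1+\theta}4<1.$$

The sum is an integer, so it is zero. ∎

Condition (9) also holds when blocks may vanish. The problem therefore stays NP-hard if zero output weights are allowed.

## VI. Missing Proofs

**Proof of Lemma 2.** Let $\mathcal X$ be the closed convex set defined by (4), and let $n=Kd+1$. We use the Frobenius norm on symmetric matrices.

Suppose there is a genuine local minimum, with signs $\sigma_j$. The open convex cone

$$\mathcal U=\{\xi:\sigma_jT_j\xi\in C_j\text{ for all }j\}$$

is then nonempty, and it is defined by rational linear inequalities of polynomial size. So it contains the columns of an invertible rational matrix $B$ of polynomial size. Scale $B$ so that $BB^T\succeq\mathrm{Id}$.

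Let $Y$ be symmetric and within distance $1$ of $Y_0=\mathbf 1\mathbf 1^T+2n\,\mathrm{Id}$. Then $Y\succeq\mathrm{Id}$, and $Y$ is entrywise nonnegative and diagonally dominant. It is thus a nonnegative combination of the matrices $\mathbf e_k\mathbf e_k^T$ and $(\mathbf e_k+\mathbf e_l)(\mathbf e_k+\mathbf e_l)^T$. Hence $BYB^T$ is a nonnegative combination of matrices $\xi\xi^T$ with $\xi\in\mathcal U$. For these,

$$T_j\xi\xi^TT_j^T=(\sigma_jT_j\xi)(\sigma_jT_j\xi)^T\in\mathcal P_j.$$

So $BYB^T\in\mathcal X$. It follows that $\mathcal X$ contains the unit ball around $BY_0B^T$. This ball lies within distance $2^p$ of the origin, where $p$ is a fixed polynomial in the input size.

Next we give an exact separation oracle. The constraint $X\succeq\mathrm{Id}$ is handled by Gaussian elimination. For $\Sigma=T_jXT_j^T$, consider the convex set

$$\mathcal H=\{H=H^T:\ \mathrm{tr}(H\Sigma)\le-1,\ \ \mathbf v^TH\mathbf v\ge0\text{ for all }\mathbf v\in\bar C_j\}.$$

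It is empty if $\Sigma\in\mathcal P_j$. The cone $\mathcal P_j$ is closed, being generated by a compact set of matrices of trace one. So $\mathcal H$ is nonempty if $\Sigma\notin\mathcal P_j$. In that case it contains an integer point: take any element, add a small multiple of $\mathrm{Id}$, approximate by a rational matrix, and scale up.

For fixed $d$, the formula defining $\mathcal H$ has a fixed number of variables. By [6] we can decide in polynomial time whether an integer $H\in\mathcal H$ exists, and find one if so. The inequality $\mathrm{tr}(T_j^THT_jX')\ge0$ then holds for all $X'\in\mathcal X$ and fails at $X$.

Run the ellipsoid method [11, Sec. 3.2] on the part of $\mathcal X$ within distance $2^p$ of the origin. In polynomial time it either finds a point accepted by the oracle, or shows that this part has smaller volume than a unit ball. In the second case there is no genuine local minimum. ∎

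**Proof of Lemma 3.** We reduce from Smooth Label Cover. The linear constraints and the decoding follow [7], [8], adapted to a test that is invariant under scaling.

*1) The test.* Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^d$, and let $B=\mathrm{Id}+\rho\mathbf 1\mathbf 1^T$. Choose a rational $\rho>0$ so small that $\mathbb P(B\mathbf g\in O)\le2^{1-d}+\varepsilon/4$. Let $\Omega=\{\pm B\mathbf e_k:k\in[d]\}$, and note that $\Omega\subset O^\circ$.

Let $\mathbf o_1,\mathbf o_2,\dots$ be independent and uniform on $\Omega$. Along any sequence of unit vectors $x$ with $\|x\|_\infty\to0$, the sums $\sum_ix_i\mathbf o_i$ converge in law to $B\mathbf g/\sqrt d$, by Lindeberg's theorem. The sets $O$ and $\{0\}$ are closed and invariant under scaling. By the portmanteau theorem, there is therefore a $\tau>0$, independent of the length of $x$, such that

$$\|x\|_\infty<\tau\|x\|_2\quad\Longrightarrow\quad\mathbb E\,\mathrm{cost}\Big(\sum_ix_i\mathbf o_i\Big)\ge2-2^{1-d}-\frac\varepsilon2. \tag{11}$$

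*2) The system.* Choose the constants in the following order:

$$\delta=\frac\varepsilon4,\qquad\zeta=\frac{\delta^2\tau^4}{64},\qquad D=D(\zeta),\qquad\beta=\frac{16D^2}{\tau^2},\qquad\gamma=\frac{\delta^2}{4\beta^2}.$$

Given a Smooth Label Cover instance with parameters $\zeta,\gamma$, introduce unknowns $x_v\in\mathbb R^n$ for $v\in V$, with the equations

$$\sum_ix_{vi}=1,\qquad\sum_{i\in\pi_{eu}^{-1}(l)}x_{ui}=\sum_{i\in\pi_{ev}^{-1}(l)}x_{vi}\quad(e=uv\in E,\ l\in[k]). \tag{12}$$

For each $v$ and each $(\mathbf o_1,\dots,\mathbf o_n)\in\Omega^n$, add an unknown $\mathbf r$ and the equation $\mathbf r=\sum_ix_{vi}\mathbf o_i$. This gives $m=|V|(2d)^n$ vectors, which is polynomial because $n$ is constant.

If a labeling $\ell$ satisfies every edge, then $x_v=\mathbf e_{\ell(v)}$ solves (12), and every $\mathbf r$ lies in $\Omega\subset O^\circ$. In particular, if (12) is unsolvable, the instance is unsatisfiable. In that event we output instead the fixed system $\mathbf r_1=\mathbf e_1-\mathbf e_2$, whose solution has cost $2$.

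*3) Soundness.* Suppose that a solution has average cost below $2-2^{1-d}-\varepsilon$. By (12), every $x_v$ is nonzero. Call $v$ heavy if $\|x_v\|_\infty\ge\tau\|x_v\|_2$. By (11), at least a $\delta$ fraction of the vertices are heavy. They span at least $\delta^2|E|/2$ edges.

Let $S_v=\{i:|x_{vi}|\ge\tau\|x_v\|_2/(4D)\}$, so that $|S_v|\le\beta$. By smoothness, $\pi_{ev}$ fails to be injective on $S_v$ for at most a $\beta^2\gamma/2$ fraction of the edges at $v$. Removing these edges for every $v$ removes at most $\beta^2\gamma|E|=\delta^2|E|/4$ edges. At least $\delta^2|E|/4$ edges between heavy vertices remain.

Take a remaining edge $e=uv$, named so that $\|x_u\|_2\ge\|x_v\|_2$. Choose $i$ with $|x_{ui}|\ge\tau\|x_u\|_2$, and put $l=\pi_{eu}(i)$. The other elements of the fiber $\pi_{eu}^{-1}(l)$ lie outside $S_u$, and there are fewer than $D$ of them. So the two equal sums in (12) have absolute value at least $\frac34\tau\|x_u\|_2\ge\frac34\tau\|x_v\|_2$.

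In the fiber $\pi_{ev}^{-1}(l)$, the elements outside $S_v$ contribute at most $\frac14\tau\|x_v\|_2$, and at most one element lies in $S_v$. Hence some $i'$ in this fiber has $|x_{vi'}|\ge\frac12\tau\|x_v\|_2$.

Now label each heavy vertex $v$ independently and uniformly from $\{i:|x_{vi}|\ge\frac12\tau\|x_v\|_2\}$, a set of at most $4/\tau^2$ elements. Each remaining edge is satisfied with probability at least $\tau^4/16$. So some labeling satisfies at least a $\delta^2\tau^4/64=\zeta$ fraction of all edges. Instances with no such labeling are therefore mapped to the second case of the lemma. ∎

## VII. Related Work

**Landscape inside cells.** Liu [1] characterized differentiable local minima and introduced their genuineness, and [2] implements the test by linear programming. He, Wang and Tao [12] also showed that the local minima in a cell are equally good. Safran and Shamir [13] studied basins in which the output signs are fixed along with the pattern. Karhadkar et al. [14] showed that, under mild overparameterization, most activation regions have no bad differentiable local minima.

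**Complexity of training.** Arora et al. [15] train exactly by enumerating both the cells and the $2^K$ sign vectors. Froese and Hertrich [16] proved that training is NP-hard for planar inputs when the cells are not given. Bertschinger et al. [17] proved $\exists\mathbb R$-completeness for two inputs and two outputs. The idea in Lemma 4 of carrying values along strips and imposing equations at their crossings comes from [17].

**Convex formulations.** The convex programs of Pilanci and Ergen [3] and the cone decompositions of Mishkin, Sahiner and Pilanci [4] use up to two neurons per pattern. The analysis in [4] bounds the resulting increase in norm. Prakhya, Birdal and Yurtsever [18] lift the training of sufficiently wide networks to a completely positive program.

**Rounding and inapproximability.** Gaussian rounding of a matrix relaxation goes back to Goemans and Williamson [19]. For constraints on the relative sign of two linear forms, it satisfies half the constraints of a satisfiable instance, as shown by Chor and Sudan for betweenness [20] and by Saket for learning from label proportions [21]. Saket also proved a matching hardness result, which is essentially the case $d=2$ of Lemma 3.

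**Comparisons with our work.** To our knowledge, the best previous polynomial-time guarantee in terms of $K$ was the width $2K$ of [3], [4]. Theorem 1 improves it in every fixed dimension, and Theorem 2 shows that the improvement is optimal for $d\ge3$. Relative to [20], [21], our algorithm handles cones with any number of facets, and our lower bound realizes the cones as cells of a dataset of fixed dimension. Theorem 3 shows that, unless P = NP, the linear programs of [1], [2] cannot be extended to a complete polynomial-time test of genuineness, even on the line.

## VIII. Conclusions

Knowing the cells of a genuine local minimum reveals its loss, but it does not make the minimum easy to find. For $d\ge3$, unless NP = RP, the optimal polynomial-time increase in width within those cells is the factor $2-2^{1-d}$. For scalar inputs, four extra neurons suffice.

Theorem 2 concerns worst-case data and networks whose weights stay in the closures of the given cells. Its instances are easy to fit using other cells, and we do not know whether the same threshold holds when arbitrary new cells are allowed. Another open case is that of non-differentiable local minima, whose loss can exceed $L^*$.
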